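\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Den}{\mathsf{Den}}
\newcommand{\WN}{\mathsf{WN}}

\begin{document}

\title{Regression and Density Estimation Have the Same Rates\\ in Every Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that regression, density estimation and Gaussian white noise have the same minimax rates up to logarithmic factors. This holds for every class of functions bounded above and away from zero, every quantity to be estimated, and every metric loss. The bounds are finite-sample, need no smoothness, and do not depend on any dimension. They rest on a converse to the usual reduction from estimation to multiple testing, valid in any statistical model: estimation among $M$ candidates costs factors of about $\log\log M$ over testing, where a union bound costs $\log M$. We apply the results to sup-norm estimation, level sets and global maxima.
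\end{abstract}

\section{Introduction}

Many nonparametric problems are solved twice, once for a density and once for a regression function, and the two rates usually agree. For example, \citet{jiang2019} derives sup-norm bounds for $k$-NN regression and uses them to recover level sets and maxima. The rates match known lower bounds for densities, but Jiang cautions that those bounds concern a different problem. We ask whether the agreement is a general law.

The classical explanation is asymptotic equivalence, in which data from one model are used to simulate data from the other. In $\mathbb{R}^D$ this calls for more than $D/2$ derivatives, which excludes Lipschitz functions on the plane. Without smoothness, simulation can be impossible with any prescribed number of samples.

We prove that the rates agree nevertheless. Suppose that some feature of $f$ can be estimated within distance $r$, in any metric, from $n$ observations of one model. Then in the other model it can be estimated within
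\begin{itemize}
\item distance $O(r\log n)$ from $O(n\log n\log\log n)$ observations, and
\item distance $(2s+4)r$ from $O(n^{1+1/s}\log n)$ observations, for each fixed $s\ge1$.
\end{itemize}
The feature may be nonlinear and the function class nonconvex. Regression rates here are worst-case over noise with bounded conditional variance.

The difficulty lies in the metric. A hypothesis test can be moved between the models by comparing variances. But a sup-norm or Hausdorff guarantee asserts many things at once, in general $e^{\Theta(n)}$ of them. A union bound then turns $n$ samples into $n^2$ and loses the rate. We replace it with a tournament that runs exponentially many tests on the same data and needs only one of them to be correct in each round.

The tournament works in any statistical model. It shows that the standard route to minimax lower bounds, through separated composite hypotheses, always gives nearly the right answer.

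\section{Related Works and Contributions}

\subsection{Estimation and Testing}

Most lower bounds come from turning an estimator into a test between separated hypotheses \citep[Chapter 2]{tsybakov2009}. Converses are known in special cases. For estimating the whole distribution in Hellinger distance, tests have exponentially small errors that pay for a union bound \citep{lecam1973,birge1983}. For real-valued functionals one can use binary search \citep{donoho1991}. Procedures that combine pairwise tests for general targets lose a factor logarithmic in the number of hypotheses \citep{juditsky2020}. Theorem~\ref{thm:tests} covers every model, functional and metric, with a loss that is exponentially smaller. We know of no earlier result of this kind.

One idea in the proof is borrowed from selection with unreliable comparisons: either many candidates are nearly as good as the best and random sampling finds one, or the best avoids its rivals in a random grouping \citep{acharya2018,gopi2020}. Similar doubly logarithmic recursions appear in \citet{valiant1975} and \citet{indyk2001}.

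\subsection{Comparing Regression and Density Estimation}

\citet{brown1996} and \citet{nussbaum1996} prove that regression and density estimation are asymptotically equivalent to white noise models when the smoothness exceeds $1/2$. \citet{reiss2008} treats multivariate regression, \citet{ray2018} give sharp bounds on the Le Cam distance, and \citet{brown1998} show that equivalence fails at smoothness $1/2$. These results preserve constants and cover all bounded losses. Ours loses logarithms and needs a metric, but assumes no regularity. For estimating $f$ itself in $L_2$, agreement of the rates is explained by metric entropy \citep{yang1999,shrotriya2022}.

Our comparison of tests (Lemma~\ref{lem:transfer}) is an elementary variance calculation. It is close to the tensorization of the less noisy order \citep{korner1977,makur2018} and to second quantization \citep{janson1997}. See \citet{teh2023} for a comparison of one-dimensional Poisson and Gaussian channels. Our contribution is the passage from tests to arbitrary metric losses.

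\subsection{Level Sets and Global Maxima}

Minimax rates for modes and level sets of densities are given by \citet{tsybakov1990,tsybakov1997}. Finite-sample regression bounds are given by \citet{jiang2019} and, in the sup-norm, by \citet{bettinger2025}. Each of these works treats particular regularity conditions in one model. We show that upper and lower bounds carry over between the models whatever the regularity conditions are.

\section{Estimation from Tests}

Let $(P_\theta)_{\theta\in\Theta}$ be any statistical experiment. We wish to estimate $T(\theta)$, where $T$ is any map from $\Theta$ to a separable metric space $(S,d)$. Tests and estimators may be randomized.

\begin{definition}[Resolution]
Sets $A_1,\dots,A_m\subseteq S$ are \emph{$r$-separated} if points in different sets are at distance greater than $r$. The experiment \emph{resolves $T$ at scale $r$} if every finite $r$-separated family has a test $\psi$, with values in $\{1,\dots,m\}$, such that
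\[
P_\theta(\psi=i)\ge 3/4\qquad\text{whenever } T(\theta)\in A_i .
\]
\end{definition}

Nothing is required of the test when $T(\theta)$ lies in none of the sets. In high dimension a separated family may cover only an exponentially small part of the space, so such a test is far from being an estimator. Our first result says that a few repetitions of the experiment close this gap.

\begin{theorem}[Estimation from Tests]\label{thm:tests}
Suppose that the experiment resolves $T$ at scale $r$. Let $r_0\ge0$ and $0<\delta\le1/2$, let $s\ge1$ and $q\ge2$ be integers, and let $U\subseteq S$ be a nonempty set with
\[
|U|\le 2^{q^s}/\delta .
\]
There is an estimator $\widetilde T$, using at most $C sq\log(sq/\delta)$ independent repetitions of the experiment, such that for every $\theta$ with $d(T(\theta),U)\le r_0$,
\[
\mathbb{P}_\theta\big(d(\widetilde T,T(\theta))\le r_0+(s+1)r\big)\ge1-\delta .
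\]
Here $C$ is an absolute constant.
\end{theorem}

\begin{remark}
Let $U$ be an $r$-cover of $T(\Theta)$ of size $M\ge4$. Taking $q=2$ and $s=\lceil\log_2\log_2M\rceil$ gives error $(s+2)r$ from $O(s\log(s/\delta))$ repetitions.
\end{remark}

\begin{definition}[Minimax Radius]
For $n$ i.i.d.\ observations, $\rho_n$ is the infimum of all $r$ such that some estimator satisfies $d(\widehat T,T(\theta))\le r$ with probability at least $0.95$ for every $\theta$. The testing radius $\tau_n$ is the infimum of the scales at which $n$ observations resolve $T$.
\end{definition}

When the densities are bounded, no assumption on covering numbers is needed.

\begin{corollary}[Testing Determines the Rate]\label{cor:complete}
Suppose that every $P_\theta$ has density at most $b$ with respect to one probability measure. There is $C=C(b)$ such that for $n\ge16$ and $N\ge Cn\log n\log\log n$,
\[
\tau_n\le2\rho_n\qquad\text{and}\qquad \rho_N\le C\log n\cdot\tau_n .
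\]
\end{corollary}

The theorem also gives a meaning in terms of estimation to a standard order on channels. An experiment $\mathsf F$ is \emph{less noisy} than $\mathsf E$ if, for any two priors, the Kullback--Leibler divergence between the resulting mixtures is at least as large in $\mathsf F$ as in $\mathsf E$.

\begin{corollary}[Less Noisy Experiments]\label{cor:ln}
Let $\Theta$ and the sample spaces be finite, with $|\Theta|\ge4$, and put $s=\lceil\log_2\log_2|\Theta|\rceil$. Suppose that $\mathsf F$ is less noisy than $\mathsf E$, and that an estimator in $\mathsf E$ has error at most $r$ with probability $0.95$ for every $\theta$. Then $O(s\log(s/\delta))$ repetitions of $\mathsf F$ give error at most $2(s+1)r$ with probability at least $1-\delta$ for every $\theta$.
\end{corollary}

\section{Regression and Density Estimation}

Let $\mathcal X$ be a standard Borel space. A parameter is now a pair $\theta=(\mu,f)$, where the design $\mu$ is a probability measure on $\mathcal X$ and $f$ is a measurable function. The set $\Theta$ is arbitrary, subject to one assumption.

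\begin{assumption}[Bounded Functions]\label{ass}
There are constants $0<a\le1\le b$ such that $a\le f\le b$ and $\int f\,d\mu=1$ for all $(\mu,f)\in\Theta$.
\end{assumption}

\begin{definition}[The Three Models]
Fix $v\ge2b^2$. In each model we see i.i.d.\ copies of the following observation.
\begin{itemize}
\item $\Reg$: a pair $(x,y)$ with $x\sim\mu$, $\E[y\mid x]=f(x)$ and $\E[y^2\mid x]\le v$. Guarantees must hold for every such conditional law of $y$.
\item $\Den$: a point $z\sim f\,d\mu$ and an independent reference point $u\sim\mu$.
\item $\WN$: the process $Y(h)=\int hf\,d\mu+G(h)$ for $h\in L_2(\mu)$, where $G$ is centered Gaussian with covariance $\int hh'\,d\mu$. We use this model only when $\mu$ is known, that is, constant over $\Theta$.
\end{itemize}
\end{definition}

When $\mu$ is known the reference points carry no information, and $\Den$ is ordinary density estimation. We now state the comparison.

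\begin{theorem}[Transfer in Every Metric]\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $\mathsf E$ and $\mathsf F$ be any of the three models, and let $T$ map $\Theta$ into a separable metric space. Suppose that an estimator based on $n$ observations of $\mathsf E$ has error at most $r>0$ with probability at least $0.95$ for every $\theta$.

Let $0<\delta\le1/2$, and let $s\ge1$ and $q\ge2$ be integers with $q^s\ge11bn$. Then there is an estimator $\widetilde T$, based on at most
\[
C\cdot n\cdot sq\log(sq/\delta)
\]
observations of $\mathsf F$, such that for every $\theta$,
\[
\mathbb{P}_\theta\big(d(\widetilde T,T(\theta))\le(2s+4)r\big)\ge1-\delta .
\]
The constant $C$ depends only on $a$, $b$ and $v$. If $\mathsf E=\Reg$, the hypothesis is needed only for labels in $\{0,2b\}$.
\end{theorem}

Taking $q=2$, or else fixing $s$, gives the two bounds of the introduction.

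\begin{corollary}[Equal Minimax Rates]\label{cor:rates}
Under Assumption~\ref{ass}, for $n\ge16$ and $s\ge1$,
\begin{align*}
\rho^{\mathsf F}_N&\le C\log n\cdot\rho^{\mathsf E}_n &&\text{if } N\ge Cn\log n\log\log n,\\
\rho^{\mathsf F}_N&\le (2s+4)\cdot\rho^{\mathsf E}_n &&\text{if } N\ge C_s\,n^{1+1/s}\log n,
\end{align*}
where $C$ depends only on $a,b,v$, and $C_s$ only on these and $s$.
\end{corollary}

An estimator often does better at some parameters than at others. For instance, $k$-NN regression improves when $\mu$ lies on a low-dimensional manifold. Such adaptivity transfers as well.

\begin{corollary}[Adaptive Rates]\label{cor:adapt}
In Theorem~\ref{thm:main}, replace $r$ by a function $r(\theta)$ with values in $[r_*,2^Lr_*]$, where $r_*>0$ and $L\ge0$ is an integer. Then a single estimator, based on at most $Cn\,sq\log(sq(L+1)/\delta)$ observations of $\mathsf F$, has error at most $6(2s+4)\,r(\theta)$ with probability at least $1-\delta$ for every $\theta$.
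\end{corollary}

\begin{remark}
Any regression function $g$ with $|g|\le1$ can be put in the form of Assumption~\ref{ass}. Adjoin a point $*$ carrying half of the design mass, and replace $(x,y)$ by $(x,1+y/2)$ or $(*,1-y/2)$ according to a fair coin.
\end{remark}

\begin{remark}
Estimators transferred to $\Reg$ work in particular under i.i.d.\ sub-Gaussian noise, once $v$ is large enough. In the other direction, a guarantee for one fixed noise law is not enough. With Gaussian noise of known variance $\sigma^2$, the statistic $n^{-1}\sum y_i^2-\sigma^2$ estimates $\int f^2d\mu$ at rate $n^{-1/2}$, while the rate for rough densities is polynomially slower \citep{bickel1988}.
\end{remark}

\section{Level Sets and Global Maxima}

Let $\mathcal X$ be a compact metric space and let every $f$ be continuous. The continuous functions under the sup-norm form a separable metric space, and so do the nonempty compact subsets of $\mathcal X$ under the Hausdorff distance. Corollary~\ref{cor:rates} therefore has the following special case.

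\begin{corollary}\label{cor:level}
Suppose that Assumption~\ref{ass} holds. Let the target be
\begin{itemize}
\item the function $f$, in the sup-norm;
\item a nonempty level set $\{x:f(x)\ge\lambda\}$, in Hausdorff distance; or
\item the set of global maximizers of $f$, in Hausdorff distance.
\end{itemize}
An upper or lower bound of order $n^{-\kappa}$ on the minimax radius in one model holds in the others up to logarithmic factors. These factors do not depend on $\mathcal X$.
\end{corollary}

\begin{remark}
For these targets in $\mathbb{R}^D$, one could also combine Lemma~\ref{lem:transfer} with a union bound over a net of $\mathcal X$. That costs a factor of order $D\log n$ in the sample size, which is acceptable only in low dimension. Corollary~\ref{cor:rates} has no dependence on $D$. It applies equally to operator norms, integral probability metrics and the Gromov--Hausdorff distance.
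\end{remark}

\begin{remark}
On an unknown manifold, \citet{jiang2019} obtains a faster level-set rate for regression than the density rate of \citet{jiang2017}. Under Assumption~\ref{ass}, no polynomial gap between the minimax rates remains once the density estimator is given reference points from the volume measure.
\end{remark}

\section{Limits of the Transfer}

Our theorems enlarge both the error and the sample size. The next result shows that some loss of each kind is needed.

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Let $a=1/2$, $b=3/2$ and $n_0=\lceil2048v^2\rceil$. For every $N$ there are $\Theta$ and $T$, with known design, such that $\rho^{\Reg}_{n_0}\le1$ and $\rho^{\Den}_N=2$.
\item[(b)] There is $c>0$ and, for arbitrarily large $M$, an experiment with $|S|=M$ that resolves $T$ at scale $1$ but has $\rho_1\ge c\log M$.
\end{enumerate}
\end{theorem}

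\begin{remark}
The proof of (a) gives a task that $n_0$ regression samples solve and $N$ density samples do not. Thus Theorem~\ref{thm:main} cannot come from a simulation of one model by the other, and it is false for general losses. Part (b) shows that without repetition the loss in Theorem~\ref{thm:tests} would be at least of order $\log M$. We do not know whether the factors in error and in sample size can be made constant simultaneously.
\end{remark}

\section{Proofs}

We use two facts throughout. First, a plurality vote over $\ell$ independent runs of a test with error at most $1/4$ has error at most $e^{-\ell/8}$, by Hoeffding's inequality. This bound does not depend on the number of hypotheses.

Second, rounding to a countable dense set makes an estimator countably valued and increases its error by an arbitrarily small amount. A countably valued estimator $\widehat T$ that has error at most $r$ with probability $0.95$ gives a test with error at most $1/20$ for every $2r$-separated family. Indeed, at most one of the sets meets the closed ball $B(\widehat T,r)$, and the test names that set.

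\subsection{Proof of Theorem~\ref{thm:tests}}

Put
\[
\gamma=\frac{\delta}{2sq+1},\qquad H=\frac{4q}{\gamma^2},\qquad
\eta=\frac{\gamma\delta}{2H^2},\qquad \ell=\lceil8\log(1/\eta)\rceil .
\]
Call $\ell$ repetitions of the experiment a \emph{batch}. From one batch, any given $r$-separated family can be tested with error at most $\eta\le\gamma$. Note that $\ell=O(\log(sq/\delta))$.

The main step takes a $q$-th root of the number of candidates while adding only $r$ to the error.

\begin{lemma}[Shortening a List]\label{lem:short}
Let $U_0\subseteq S$ have $M\ge1$ elements and let $R\ge0$. Using $q-1$ batches, one can produce a nonempty list $U'\subseteq U_0$ with $|U'|\le HM^{1/q}$ and the following property. If $d(T(\theta),U_0)\le R$, then $d(T(\theta),U')\le R+r$ with probability at least $1-2q\gamma$.
\end{lemma}

\begin{proof}
Let $K=\lceil M^{1/q}\rceil$ and $m_j=K^{q-j}$, so that $|U_0|\le m_0$. In round $j=1,\dots,q-1$, do the following.
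\begin{enumerate}
\item Draw $\lceil K/\gamma^2\rceil$ points uniformly with replacement from $U_{j-1}$. Call this set $V_j$.
\item Give each point of $U_{j-1}$ one of $m_j$ colors, independently and uniformly. For $u\in U_{j-1}$, let $A_u$ be the set of $t\in S$ such that
\[
d(t,u)\le R\quad\text{and}\quad d(t,u')>R+r\ \text{ for all other $u'$ with the color of $u$}.
\]
\item For each nonempty color class, test the family of sets $A_u$ with $u$ in that class. All these tests use the same fresh batch. Let $U_j$ be the set of winners, one from each class.
\end{enumerate}
The families in step 3 are $r$-separated. Indeed, if $u\ne u'$ have the same color, $t\in A_u$ and $t'\in A_{u'}$, then
\[
d(t,t')\ge d(t,u')-d(t',u')>r .
\]
By construction $|U_j|\le m_j$. Return $U'=U_{q-1}\cup V_1\cup\dots\cup V_{q-1}$. Its size is at most $q\lceil K/\gamma^2\rceil\le HM^{1/q}$.

Now let $t=T(\theta)$ and fix $u^*\in U_0$ with $d(t,u^*)\le R$. Call a point \emph{near} if it is within $R+r$ of $t$. Say that round $j$ \emph{fails} if $u^*\in U_{j-1}\setminus U_j$ and $V_j$ has no near point. Condition on the earlier rounds, suppose that $u^*\in U_{j-1}$, and let $k$ be the number of near points in $U_{j-1}$.

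If $k>\gamma m_j$, then the near points make up at least a fraction $\gamma m_j/m_{j-1}=\gamma/K$ of $U_{j-1}$. The set $V_j$ misses them with probability at most $e^{-1/\gamma}\le\gamma$.

If $k\le\gamma m_j$, then with probability at least $1-\gamma$ no other near point has the color of $u^*$. In that case $t\in A_{u^*}$. The batch is independent of the coloring, so the test for this one color returns $u^*$ with probability at least $1-\eta$. The outcomes for the other colors do not matter.

Hence each round fails with probability at most $2\gamma$. If no round fails, then either $u^*\in U_{q-1}$, or the round that eliminates $u^*$ puts a near point in $U'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Starting from $U$, apply Lemma~\ref{lem:short} $s$ times on fresh data, with $R=r_0,\dots,r_0+(s-1)r$. The final list has size at most
\[
H^{1+1/q+1/q^2+\cdots}\,|U|^{1/q^s}\le 2H^2/\delta .
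\]
With probability at least $1-2sq\gamma$, it contains a point within $R_s=r_0+sr$ of $T(\theta)$.

Take one more batch. For each $u$ in the final list, test $\{t:d(t,u)\le R_s\}$ against $\{t:d(t,u)>R_s+r\}$, and accept $u$ if the first set wins. Output any accepted point, or an arbitrary point if there is none. With probability at least $1-2H^2\eta/\delta=1-\gamma$, all points within $R_s$ of $T(\theta)$ are accepted and all points farther than $R_s+r$ are rejected.

The total failure probability is at most $(2sq+1)\gamma=\delta$, and we have used $s(q-1)+1\le sq$ batches. All lists are subsets of $U$, so only finitely many tests can arise and the estimator is measurable.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:complete} and~\ref{cor:ln}}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
The second fact above gives $\tau_n\le2\rho_n$. Now let $r>\tau_n$, and let $\nu$ be the dominating probability measure. Given $M$ points of $T(\Theta)$ at mutual distances greater than $r$, the test $\psi$ between them satisfies $\nu^n(\psi=i)\ge\frac34b^{-n}$ for each $i$. Thus $M\le\frac43b^n\le\frac43 2^{bn}$. A maximal such set $U$ is an $r$-cover of $T(\Theta)$. Apply Theorem~\ref{thm:tests} with $r_0=r$, $q=2$, $s=\lceil\log_2(bn)\rceil$ and $\delta=1/20$.
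\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ln}]
Fix a $2r$-separated family and a prior on the parameters that it covers. Let $I$ be the index of the set containing $T(\theta)$, let $p_i=\mathbb{P}(I=i)$, and let $Z$ be the observation. Define
\[
Q=\E\sum_i\mathbb{P}(I=i\mid Z)^2=\sum_{i:\,p_i>0}p_i^2\big(1+\chi^2(P_{Z\mid I=i}\,\|\,P_Z)\big).
\]
Then $1-Q$ is the least mean squared error in estimating the unit vector $e_I$ from $Z$. Since $\mathsf E$ has a test with error at most $1/20$, we have $Q\ge0.9$ in $\mathsf E$.

By \citet[Theorem 1]{makur2018}, $\mathsf F$ is less noisy than $\mathsf E$ if and only if the $\chi^2$-divergence between any two mixtures is at least as large in $\mathsf F$ as in $\mathsf E$. So $Q\ge0.9$ in $\mathsf F$ too. The posterior mode is correct with probability at least $Q$. Since the prior was arbitrary, the minimax theorem for finite games shows that $\mathsf F$ resolves $T$ at scale $2r$. Apply Theorem~\ref{thm:tests} with $U=T(\Theta)$, $r_0=0$ and $q=2$.
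\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

To apply Theorem~\ref{thm:tests} we need tests in the new model and a starting list. We begin with the tests.

\begin{lemma}[Moving a Test]\label{lem:transfer}
Let $\Theta_1,\dots,\Theta_m\subseteq\Theta$ be disjoint. If these hypotheses can be tested with error at most $1/4$ from $n$ observations of $\mathsf E$, then they can be tested with error at most $1/4$ from $C(a,b,v)\,n$ observations of $\mathsf F$. If $\mathsf E=\Reg$, the given test need only work for labels in $\{0,2b\}$.
\end{lemma}

\begin{proof}
It suffices to move tests to and from $\Den$. After multiplying $n$ by $24$, we may assume that the error is at most $1/20$. Let $\phi\in[0,1]^m$ be the vector of output probabilities of the test given the data. By Jensen's inequality, $\E_\theta|\phi-e_i|^2\le0.1$ for $\theta\in\Theta_i$. We will find a statistic $\tilde\phi$ of the new data with
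\begin{equation}\label{eq:goal}
\E_\theta|\tilde\phi-e_i|^2\le0.11\qquad(\theta\in\Theta_i).
\end{equation}
If $\tilde\phi_j\ge\tilde\phi_i$ for some $j\ne i$, then $|\tilde\phi-e_i|^2\ge1/2$. So the index of the largest coordinate of $\tilde\phi$ is a test with error at most $0.22$.

A \emph{substitution} of a variable $Z$ by a variable $W$ is a map
\[
(\mathcal Lg)(w)=\sum_{k}c_k(w)\,g(\zeta_k(w)),\qquad\sum_kc_k(w)=1,
\]
with finitely many measurable $c_k$ and $\zeta_k$ that do not depend on $\theta$. The $c_k$ may be negative. We require that, for every $\theta$ and every bounded $g$, $(\mathcal Lg)(W)$ has the same mean as $g(Z)$ and no larger variance. In particular $\E(\mathcal Lg)^2\le\E g^2$.

Suppose that $\phi$ is a bounded function of independent variables, and substitute these one at a time by independent new variables. By Fubini's theorem, no step increases the second moment of a coordinate of $\phi-e_i$. Substitutions fix constants, so the result $\tilde\phi$ satisfies $\E_\theta|\tilde\phi-e_i|^2\le\E_\theta|\phi-e_i|^2$.

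Below, $\bar g=\int g\,d\mu$, and $\Var_f$ is the variance under $f\,d\mu$. Since $f\ge a$, we have $\Var_fg\ge a\Var_\mu g$.

\medskip\noindent\emph{From $\Reg$ to $\Den$.}
Take labels in $\{0,2b\}$, which are admissible because $\E[y^2\mid x]=2bf(x)\le v$. Write $g(x,y)=\alpha(x)+y\beta(x)$, where $\alpha(x)=g(x,0)$ and $\beta(x)=(g(x,2b)-g(x,0))/(2b)$. Then
\begin{align*}
\Var g(x,y)&=\Var_\mu(\alpha+f\beta)+\int f(2b-f)\beta^2d\mu\\
&\ge\Var_\mu(\alpha+f\beta)+b\int f\beta^2d\mu .
\end{align*}
The statistic $\alpha(u)+\beta(z)$ has the same mean as $g(x,y)$. Its variance is
\[
\Var_\mu\alpha+\Var_f\beta\le2\Var_\mu(\alpha+f\beta)+(2b+1)\int f\beta^2d\mu\le3\Var g(x,y).
\]
Averaging three independent copies gives a substitution.

\medskip\noindent\emph{From $\Den$ to $\Reg$.}
Replace each reference point by a design point. To substitute $z$, take two observations $(x,y)$ and $(x',y')$ and form
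\[
yg(x)+(1-y)g(x')=\bar g+y(g(x)-\bar g)+(1-y)(g(x')-\bar g).
\]
This has mean $\int gf\,d\mu$. The last two terms are orthogonal, and $\E(1-y)^2\le v$ because $\E y=1$. So the variance is at most $2v\Var_\mu g\le(2v/a)\Var_fg$. Averaging $\lceil2v/a\rceil$ copies gives a substitution.

\medskip\noindent\emph{From $\Den$ to $\WN$.}
Since $\mu$ is known, we may average $\phi$ over the reference points. Approximate it in $L_2(\mu^n)$ by a function that depends only on the cells containing $z_1,\dots,z_n$ in some finite partition of $\mathcal X$. The law of the sample is at most $b^n\mu^n$, so we can keep the mean squared error below $0.11$ for all $\theta$.

Let $\bar Y$ be the average of $\lceil1/a\rceil$ white noise observations. For $g$ constant on cells, $\bar g+\bar Y(g-\bar g)$ has mean $\int gf\,d\mu$ and variance at most $a\Var_\mu g\le\Var_fg$. This is a substitution for the cell of $z$.

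\medskip\noindent\emph{From $\WN$ to $\Den$.}
The average $\bar Y$ of the $n$ observations is sufficient, so we may assume that $\phi$ depends only on $\bar Y$. For $h\in L_2(\mu)$, let
\[
\mathcal E_h=\exp\big(\bar Y(h)-\|h\|^2/(2n)\big).
\]
Let $P_0$ be the law of pure noise. Finite linear combinations of the $\mathcal E_h$ are dense in $L_4(P_0)$ \citep[Chapter 2]{janson1997}. The likelihood ratio of $f$ against $P_0$ has second moment $e^{n\|f\|^2}\le e^{bn}$. By the Cauchy--Schwarz inequality, we may therefore replace each coordinate of $\phi$ by such a combination and keep the mean squared error below $0.11$ for all $\theta$.

Let $J$ be an independent Poisson variable with mean $bn$. Define $\tilde\phi$ by replacing each $\mathcal E_h$ with
\[
\widetilde{\mathcal E}_h=\prod_{j=1}^J\Big(1+\frac{h(z_j)}{bn}\Big).
\]
Given coefficients $c_k$ and functions $h_k$, put $w_k=c_k\exp(\int h_kf\,d\mu)$. The Gaussian and Poisson generating functions give
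\begin{align*}
\E\Big(\sum_kc_k\mathcal E_{h_k}\Big)^2&=\sum_{k,l}w_kw_le^{\Gamma_{kl}},
&\Gamma_{kl}&=\frac1n\int h_kh_l\,d\mu,\\
\E\Big(\sum_kc_k\widetilde{\mathcal E}_{h_k}\Big)^2&=\sum_{k,l}w_kw_le^{\widetilde\Gamma_{kl}},
&\widetilde\Gamma_{kl}&=\frac1{bn}\int h_kh_lf\,d\mu .
\end{align*}
Both $\widetilde\Gamma$ and $\Gamma-\widetilde\Gamma$ are positive semidefinite. By the Schur product theorem, so is the matrix with entries
\[
e^{\Gamma_{kl}}-e^{\widetilde\Gamma_{kl}}=e^{\widetilde\Gamma_{kl}}\big(e^{\Gamma_{kl}-\widetilde\Gamma_{kl}}-1\big).
\]
Thus second moments do not increase. Since $\mathcal E_0=\widetilde{\mathcal E}_0=1$, we obtain \eqref{eq:goal}. Finally, take $\lceil40bn\rceil$ observations and answer arbitrarily if $J$ exceeds this number. By Markov's inequality the error is at most $0.22+0.025<1/4$.
\end{proof}

The starting list can be built without any information about $f$.

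\begin{lemma}[A Starting List]\label{lem:list}
Let $\widehat T$ use $n$ observations of $\mathsf E$ and have error at most $r$ with probability at least $0.95$. From $O(bn)$ independent points with law $\mu$, one can form a list of at most $2^{11bn}$ values of $\widehat T$ that contains a point within $r$ of $T(\theta)$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
For $\Reg$, take $n$ points and evaluate $\widehat T$ on all $2^n$ labelings in $\{0,2b\}^n$, with one draw of its internal randomness. Labels drawn from the true two-valued law would be among these labelings. So the list succeeds with probability at least $0.95$.

For $\Den$, take $n$ reference points and $\lceil10bn\rceil$ further points. Evaluate $\widehat T$ on every subsequence of length $n$ of the latter, again with one draw of its randomness. If each point were accepted with probability $f/b$, the accepted points would be i.i.d.\ with law $f\,d\mu$, and $n$ acceptances would take $bn$ draws on average. With probability at least $0.9$ they occur within our sequence. So the list succeeds with probability at least $0.85$.

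For $\WN$, run $\widehat T$ on $\lceil e^{bn}\rceil$ independent samples of pure noise. The likelihood ratio has second moment at most $e^{bn}$, so by the Cauchy--Schwarz inequality each run succeeds with probability at least $0.95^2e^{-bn}$. The list succeeds with probability at least $1-e^{-0.9}>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Make the given estimator countably valued, with error $r'$ satisfying $(2s+3)r'\le(2s+4)r$. Then $n$ observations of $\mathsf E$ resolve $T$ at scale $2r'$. By Lemma~\ref{lem:transfer}, so do $Cn$ observations of $\mathsf F$.

Points with law $\mu$ are available in every model: as design points, as reference points, or by simulation. Apply Lemma~\ref{lem:list} independently $\lceil\log_2(2/\delta)\rceil$ times, and let $U$ be the union of the lists. Then $|U|\le2^{q^s}\cdot2/\delta$, and $d(T(\theta),U)\le r'$ with probability at least $1-\delta/2$.

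There are countably many possible lists $U$. Condition on $U$ and apply Theorem~\ref{thm:tests} to fresh data, with scale $2r'$, $r_0=r'$ and failure probability $\delta/2$. With probability at least $1-\delta$ overall, the error is at most $r'+2(s+1)r'\le(2s+4)r$. The number of observations is $O(n\,sq\log(sq/\delta))$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:adapt}}

\begin{proof}
For $j=0,\dots,L$, apply Theorem~\ref{thm:main} to $\{\theta:r(\theta)\le2^jr_*\}$ with failure probability $\delta/(L+1)$. Run the resulting estimators $\widetilde T_j$ on the same data, and let $R_j=(2s+4)2^jr_*$. Output $\widetilde T_{\hat\jmath}$, where $\hat\jmath$ is the least $j$ such that $d(\widetilde T_j,\widetilde T_k)\le2R_k$ for all $k>j$.

Let $j^*$ be the least $j$ with $r(\theta)\le2^jr_*$. With probability at least $1-\delta$, we have $d(\widetilde T_j,T(\theta))\le R_j$ for all $j\ge j^*$. On this event $\hat\jmath\le j^*$, and the error is at most $3R_{j^*}\le6(2s+4)r(\theta)$. This is the selection rule of \citet{lepski1991}.
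\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

\begin{proof}[Proof of (a)]
Let $\mu$ be uniform on $m$ points, with $m$ even and large. Let $\Theta$ consist of the functions $f=1+\epsilon/2$, where $\epsilon\in\{-1,1\}^m$ has sum zero. Call a set $A$ of at most $n_0$ points \emph{good for $f$} if
\[
\sum_{x\in A}\epsilon(x)\le-\frac{n_0}{16v}.
\]
Let $S$ be the disjoint union of $\Theta$ and the sets of at most $n_0$ points. Put distance $1$ between $f$ and each set good for $f$, and distance $2$ between all other distinct elements. This is a metric. Let $T(f)=f$.

In $\Reg$, let $\bar y$ be $y$ clipped to $[-v,v]$, and keep each of the $n_0$ design points with probability $(v-\bar y)/(2v)$. Since $|y-\bar y|\le y^2/(4v)$, we have $|\E[\bar y\mid x]-f(x)|\le1/4$. It follows that
\[
\E\big[\epsilon(x)\,1\{x\text{ is kept}\}\big]\le-\frac1{8v}.
\]
The design points are distinct with probability $1-o(1)$ as $m\to\infty$. By Hoeffding's inequality, the kept set is good with probability at least $1-e^{-n_0/(512v^2)}-o(1)\ge0.95$.

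In $\Den$, put the uniform prior on $\Theta$. The likelihood is proportional to $\prod_{j\le N}(1+\epsilon(z_j)/2)$, which lies between $2^{-N}$ and $(3/2)^N$. As $m\to\infty$, the prior law of any $N+n_0$ signs tends to the uniform law. So, uniformly in the data and in $A$, the posterior law of the signs on $A$ is within $o(1)$ in total variation of a product law with nonnegative means.

By Hoeffding's inequality, $A$ is good with posterior probability at most $e^{-4}+o(1)$. Each single $f$ has posterior probability $o(1)$. Hence, for large $m$, no estimator has error below $2$ with probability $0.95$.
\end{proof}

\begin{proof}[Proof of (b)]
For a suitable fixed $\Delta$, there are $\Delta$-regular graphs on arbitrarily many vertices $M$ whose nontrivial eigenvalues are below $\Delta/12$ in absolute value. By the expander mixing lemma, any two sets of at least $M/12$ vertices are joined by an edge \citep{hoory2006}. Let $\Theta=S$ be the vertex set with the graph metric, and let $T(\theta)=\theta$. The observation is the unordered pair $\{\theta,u\}$, where $u$ is a uniform random vertex.

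Consider a $1$-separated family, so that no edges join different sets. Fix a largest set and call the others \emph{small}. The small sets contain at most $M/4$ vertices in total. This is immediate if the largest set has at least $M/12$ vertices. If it has fewer and the total exceeded $M/4$, we could split the small sets into two groups of at least $M/12$ vertices each, which is impossible.

Answer with a small set that meets the observed pair if there is one, and with the largest set otherwise. This errs only if $u$ lies in a small set. So the experiment resolves $T$ at scale $1$.

Under the uniform prior, each member of the observed pair is equally likely to be $\theta$. With probability $1-o(1)$, the two are more than $\frac12\log_\Delta M$ apart. Every estimator therefore has error above $\frac14\log_\Delta M$ with probability at least $1/2-o(1)$.
\end{proof}

\noindent{\bf Conclusion: }
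Estimation in any metric reduces to testing separated hypotheses at a doubly logarithmic cost. As a result, regression, density estimation and white noise share their minimax rates up to logarithmic factors, with no condition on smoothness or dimension. The reduction is not computationally efficient, and it remains open whether the logarithms can be removed.

\end{document}
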